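# Optimal Model-Free Exploration by Parallelization and Restart: the Exact Gain and a Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by parallelizing, cloning and restarting a simulation when no function is available to rank its states. A random walk with negative drift and Cramér exponent $\lambda^*$ must reach a level $x$ within $B$ simulated steps. A *blind* strategy may continue from any state generated so far, but it learns only whether each state is positive. Parallel runs, Fleming–Viot systems and the Aldous–Flannery–Palacios scheme are all blind. For smooth increments, and for budgets between the linear threshold $x/\mu^*$ and $o(x^3)$, we prove that the best success probability is
$$\exp\Big\{-\lambda^*x+(\kappa+o(1))\,(B-x/\mu^*)^{1/3}\log^{2/3}\min(B,x^3/B)\Big\},$$
with an explicit constant $\kappa$. The optimum is attained without knowledge of the dynamics. The least expected time to reach $x$ is of order exactly $x^3$. One parameter-free strategy achieves the cubic bound, and it does so for a class of Markov chains on general state spaces.

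## 1. Introduction

Efficient methods for reaching a rare state need some knowledge of the system. Importance sampling needs the transition law. Splitting needs an importance function that says which states are closer to the target (Dean and Dupuis 2009). In model-free problems, such as reinforcement learning with sparse rewards, one may have neither. What remains is a simulator whose states can be stored and resumed, as in Go-Explore (Ecoffet et al. 2021), and a signal that a trajectory has fallen back into a known, uninteresting region.

Garcia, Bermolen, Jonckheere and Shneer (2025) proposed a benchmark for this situation: a random walk or Lévy process with negative drift must reach a high level $x$ within a budget $B$. They showed that splitting a linear budget among independent runs multiplies the success probability by at most a constant, which they computed. They also showed that restarting from a quasi-stationary distribution gives a gain that is exponential in $x$ for Brownian motion. That second strategy is an idealization, because the restart states are supplied at no cost. It stands in for the Fleming–Viot system (Burdzy et al. 1996) and the scheme of Aldous, Flannery and Palacios (1988), which generate their own restart states. This leaves the underlying question open: how well can model-free exploration perform when every simulated step is paid for?

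Earlier work treats either particular algorithms or other kinds of information. The quasi-stationary behavior of Fleming–Viot systems with constant drift is studied by Tough (2023) and by Brunet and Derrida (2026). Aldous and Vazirani (1994) analyze the cloning of survivors on trees. Aldous (1992) and Pemantle (2009) study the search for a high vertex of a branching random walk whose increments are observed. Boczkowski et al. (2016) consider tree search with noisy advice at every vertex. In our problem the feedback comes only from the boundary, which recedes as the search advances. We know of no earlier determination of the optimal performance in this setting.

### Problem Statement and Contributions

We optimize over all strategies that may resume the simulation from any stored state and that observe only whether a state is positive.

1. **The exact gain.** Theorem 1 gives the logarithm of the best possible gain over plain simulation, with its sharp constant, for every budget above the linear threshold and below the cubic scale. For linear budgets the gain is $\exp\{\Theta(x^{1/3}\log^{2/3}x)\}$. This is far larger than the gain from parallel runs. It also shows that an exponential gain is impossible for every blind scheme at such budgets.

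2. **Polynomial exploration without a model.** Theorem 2 gives a strategy with no parameters that reaches level $x$ in expected time $O(x^3)$. By comparison, the idealized quasi-stationary restart of Brownian motion still needs exponential time. The theorem covers general Markov chains under two conditions, and applies to walks in any dimension.

3. **A cubic phase transition.** Theorem 3 shows that the order $x^3$ cannot be improved. With a budget $cx^3$ and $c$ small, every blind strategy has exponentially small success probability.

### Organization of the paper

Section 2 defines the strategies and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds of Theorem 1. Section 6 proves Theorems 2 and 3.

## 2. Exploration strategies

Let $Z$ be a discrete-time Markov chain with initial state $o$, and let $\mathcal A$ be a measurable set of states.

**Definition 1 (Blind strategy).** Set $X_0=o$. At step $j\ge1$ the strategy chooses a parent $\pi(j)\in\{0,\dots,j-1\}$, and $X_j$ is obtained from $X_{\pi(j)}$ by a fresh transition of the chain. The strategy is *blind* if $\pi(j)$ depends only on the bits $\mathbf 1\{X_i\in\mathcal A\}$, $i<j$, and on independent randomness.

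Except in Theorem 2 and Example 3, $Z$ is a real random walk with increments distributed as $\xi$, and $o=0$, $\mathcal A=(-\infty,0]$. Thus $X_j=X_{\pi(j)}+\xi_j$. We define
$$\tau(x)=\min\{j:X_j\ge x\},\qquad P^*(x,B)=\sup \mathbb P(\tau(x)\le B),$$
where the supremum is over all blind strategies. These may depend on $x$, on $B$ and on the law of $\xi$.

Independent parallel runs are blind, and so is any schedule of restarts from the origin. A discrete-time Fleming–Viot system replaces particles in $\mathcal A$ by copies of the others, so it is blind for any number of particles. Restarting from the past occupation measure, with any time weights, is also blind.

If positions were visible, continuing from the highest state would reach $x$ in $O(x)$ steps. The restriction to bits expresses the absence of an importance function.

## 3. Main results

Let $\varphi(\lambda)=\mathbb Ee^{\lambda\xi}$. We use the following assumptions.

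**(C)** The variable $\xi$ is not constant, $\varphi(\lambda^*)=1$ for some $\lambda^*>0$, and $\varphi$ is finite on an open interval containing $[0,\lambda^*]$.

**(D)** The variable $\xi$ has a positive $C^1$ density $p$, and $\rho=p'/p$ satisfies $\mathbb E[(1+\xi^2)\rho(\xi)^2]<\infty$.

Put
$$\mu=-\mathbb E\xi>0,\qquad \sigma^2=\operatorname{Var}\xi,\qquad \mu^*=\varphi'(\lambda^*)>0,\qquad b=\frac{\mu}{\sigma}\Big(1+\frac{\mu}{\mu^*}\Big).$$

### 3.1. The optimal success probability

We consider integer budgets $B=B(x)$ such that
$$\liminf_{x\to\infty}B/x>1/\mu^*\qquad\text{and}\qquad B=o(x^3).\tag{1}$$
A single run then succeeds with probability of order $e^{-\lambda^*x}$. Define
$$\tilde B=B-x/\mu^*,\qquad \Lambda=\tfrac13\log\min(B,x^3/B),\qquad H=(b^2\Lambda^2\tilde B)^{1/3}.$$
Under (1) we have $\tilde B\asymp B$ and $\Lambda\to\infty$.

**Theorem 1.** *Assume (C), (D) and (1). Then, as $x\to\infty$,*
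$$\log P^*(x,B)=-\lambda^*x+\big(\tfrac32+o(1)\big)H.$$
*The lower bound holds under (C) alone. It is attained by a randomized blind strategy that depends only on $x$ and $B$.*

The constant in the abstract is therefore $\kappa=(3b^2/8)^{1/3}$.

Here is the intuition. A run from height $y$ takes about $y/\mu$ steps to enter $\mathcal A$, and its duration reveals $y$ up to an error of order $\sqrt y$. Hence $V$ steps measure the height with relative precision $V^{-1/2}$, provided $\sqrt V\ll y\ll V$. A strategy can then tell rising segments from falling ones each time the height grows by a factor $1+V^{-1/2}$. There are about $\Lambda\sqrt V$ such occasions, and each gains a constant factor. The budget constraint $\Lambda V^{3/2}\approx\tilde B$ gives a logarithmic gain of order $H$.

**Example 1 (Normal increments).** Let $\xi\sim\mathcal N(-\mu,1)$ and $B\sim Cx$ with $C\mu>1$. Then $\mu^*=\mu$ and $\lambda^*=b=2\mu$. Parallel runs gain a factor of about $C\mu$ (Garcia et al. 2025). The optimal gain is
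$$\exp\Big\{(1+o(1))\big(\tfrac32\,\mu(C\mu-1)\,x\log^2x\big)^{1/3}\Big\}.$$

**Example 2 (Lévy processes).** Consider a Lévy process with a nonzero Gaussian part, simulated at integer times and satisfying (C). Then $\xi=\sigma_0\mathcal N+J$, with $\mathcal N$ standard normal and independent of $J$. Since $\rho(\xi)=-\mathbb E[\mathcal N\mid\xi]/\sigma_0$, Jensen's inequality gives (D).

### 3.2. Exploration in cubic time

For a general chain let $T=\min\{n\ge0:Z_n\in\mathcal A\}$ and $h(y)=\mathbb E_yT$. The function $h$ measures how far a state is from $\mathcal A$.

**Theorem 2.** *There is one blind strategy, with no parameters, that has the following property. Suppose that $h$ is finite and that, for some constants $C_1,k_0$ and $\varepsilon_0>0$,*
$$\operatorname{Var}_yT\le C_1h(y),\qquad \mathbb P_y\Big(\max_{n\le k_0}h(Z_n)\ge h(y)+1\Big)\ge\varepsilon_0\tag{2}$$
*for all $y\in\mathcal A^c\cup\{o\}$. Then for every $x\ge1$ the strategy generates a state with $h\ge x$ in expected time at most $Cx^3$, where $C$ depends only on $C_1,k_0,\varepsilon_0$.*

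**Theorem 3.** *Assume (C) and (D). There is $c>0$ such that $P^*(x,\lfloor cx^3\rfloor)\le e^{-\lambda^*x/2}$ for all large $x$. Moreover,*
$$\inf_{\text{blind strategies}}\mathbb E\,\tau(x)\asymp x^3.$$
*The upper bound needs only $\mathbb E\xi<0$, $\mathbb E\xi^2<\infty$ and $\mathbb P(\xi>0)>0$.*

**Example 3 (Walks in cones).** Let $Z$ be a walk in $\mathbb R^d$ with bounded steps, started at $0$. Let $\mathcal A$ be the complement of an open convex cone $\mathcal K\neq\mathbb R^d$, and suppose that $-\mathbb E\xi\in\mathcal K$ and $\mathbb P(\xi\in\mathcal K)>0$. Write $D(y)=\operatorname{dist}(y,\mathcal A)$.

Projecting on the normal of a nearest supporting hyperplane gives $h\le C(1+D)$. Running two walks with the same increments then gives $|h(y)-h(y')|\le C(1+|y-y'|)$. So the martingale $h(Z_{n\wedge T})+n\wedge T$ has bounded increments, which yields the first condition in (2).

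If $D(e)$ exceeds the maximal step length and $y\in\mathcal K\cup\{0\}$, the walk from $y+e$ outlives the coupled walk from $y$. A fixed number of steps produces such an $e$ with positive probability, which yields the second condition. Thus depth $x$ inside the cone is reached in expected time $O(x^3)$.

## 4. Proof of Theorem 1: the upper bound

We discount the steps and treat each new increment as a bandit arm of unknown quality. The main estimate says that the discounted effort spent on the descendants of a state depends only weakly on its position. The comparison of discounted efforts is borrowed from Gittins (1979). The constant in Lemma 4(b) is that of the Gittins index of Brownian motion (see Karatzas 1984). Lemma 3 is a finite-dimensional integration by parts in the manner of Bismut (1984).

### 4.1. Preliminaries

Fix $\gamma\in(0,1)$ and put $s=1-\gamma$ and $K=\gamma^{-1/2}$. A *weighted strategy* is a deterministic blind strategy with finitely many steps $N$, together with weights
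$$w_0=1,\qquad 0\le w_j\le s\,w_{j-1}.$$
Both $\pi(j)$ and $w_j$ are functions of the bits of $X_1,\dots,X_{j-1}$. Under $\mathbb P_z$ the strategy starts from $X_0=z$. Its *effort* is
$$g(z)=\mathbb E_z\sum_{j=0}^Nw_j\in[1,K^2].$$
Let $\mathcal G$ be the set of measurable functions $\mathbb R\to[1,K^2]$ that agree on $(0,\infty)$ with the effort of some weighted strategy.

The parents define a tree rooted at $0$. Let $\mathbf X_j$ be the sequence of positions on the path from $0$ to $j$. Let $S_j$ be the total weight of $j$ and its descendants.

**Lemma 1.** *Let $F$ be a function of finite paths, integrable at each length along the random walk started at $z$. Suppose that $\alpha\ge0$ and*
$$\mathbb E\big[F(y_0,\dots,y_k,y_k+\xi)\,g(y_k+\xi)\big]\le\alpha$$
*for every $g\in\mathcal G$ and every path with $y_0=z$. Then every weighted strategy satisfies*
$$\mathbb E_z\sum_{j\ge1}F(\mathbf X_j)S_j\le\alpha/\gamma.$$

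**Lemma 2.** *Let $c_1=\mu/(\sigma\sqrt2)$. For every $\varepsilon>0$ there is $A\ge1$ such that, for all $K\ge A$ and $g\in\mathcal G$,*
$$|(\log g)'(z)|\le\begin{cases}(c_1+\varepsilon)K/z,& z\ge AK,\\ \varepsilon K/z,& z\ge AK^2.\end{cases}$$

### 4.2. Proof of the upper bound

Fix $\varepsilon\in(0,1)$ and let $\beta=1+\mu/\mu^*+\varepsilon$. Take $A$ from Lemma 2, large enough that $\beta(c_1+\varepsilon)/A\le\lambda^*$. Define
$$m(y)=\frac Ky\Big(\varepsilon+c_1\min\big(1,AK^2/y\big)\Big)\mathbf 1\{y\ge AK\}.$$
Then $|(\log g)'|\le m$ on $[AK,\infty)$. On that interval $m(y)$ is nonincreasing and $y^2m(y)$ is nondecreasing.

For small $\gamma$, let $\lambda>\lambda^*$ solve $s\varphi(\lambda)=1$, so that $\lambda=\lambda^*+\gamma/\mu^*+O(\gamma^2)$. The function
$$u(y)=\exp\Big(\lambda y-\beta\int_0^ym\Big)$$
is nondecreasing and satisfies $u(y)\le e^{\lambda y}$.

*Step 1: a one-step inequality.* We claim that there is $A'$ such that
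$$\mathbb E\big[(s\,u(y+\xi)-u(y))\,g(y+\xi)\big]\le0\qquad(K\ge A',\ y\ge A'K,\ g\in\mathcal G).\tag{3}$$
Consider any sequence of triples $(K,y,g)$ with $K\to\infty$ and $y/K\to\infty$, so that $m(y)\to0$. Write $I=\int_y^{y+\xi}m$ and $R=g(y+\xi)/g(y)$. Since $s\varphi(\lambda)=1$, the left side of (3) divided by $u(y)g(y)m(y)$ equals
$$\mathbb E\Big[se^{\lambda\xi}\,\frac{e^{-\beta I}-1}{m(y)}\Big]+\mathbb E\Big[(se^{\lambda\xi-\beta I}-1)\,\frac{R-1}{m(y)}\Big].\tag{4}$$

We have $R\le y^2$, $1/m(y)\le y/\varepsilon$ and $\lambda\xi-\beta I\le\lambda\xi^+$. So the event $|\xi|>y/2$ contributes $O(y^3\,\mathbb E[e^{\lambda\xi^+};|\xi|>y/2])$, which is $o(1)$ by (C).

On the complementary event, $|I|$ and $|\log R|$ are at most $4m(y)|\xi|$, which provides an integrable bound. For each fixed $\xi$ we have $I/m(y)\to\xi$ and $\limsup|R-1|/m(y)\le|\xi|$. The limit superior of (4) is therefore at most
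$$-\beta\mu^*+\mathbb E\big[|e^{\lambda^*\xi}-1|\,|\xi|\big]=-\beta\mu^*+\mu^*+\mu=-\varepsilon\mu^*.$$
This proves (3). For $y<A'K$, the left side of (3) is at most $\alpha:=K^2e^{\lambda A'K}$.

*Step 2: summing over the tree.* By conditioning on the auxiliary randomness, it suffices to treat a deterministic strategy with $B$ steps. Give it the weights $w_j=s^j$. The children of $i$ satisfy $\sum_{\pi(j)=i}S_j=S_i-w_i$, so
$$\sum_{j\ge1}\big(s\,u(X_j)-u(X_{\pi(j)})\big)S_j=\sum_{j\ge0}u(X_j)(w_j-\gamma S_j)-sS_0.$$
Moreover $\gamma S_j\le\gamma\sum_{i=j}^Bs^i=w_j-s^{B+1}$. Lemma 1 now gives
$$s^{B+1}u(x)\,\mathbb P(\tau(x)\le B)\le s^{B+1}\,\mathbb E\sum_ju(X_j)\le(1+\alpha)/\gamma.$$
Taking logarithms,
$$\log P^*(x,B)\le-\lambda^*x+\gamma\tilde B+\beta\int_0^xm+O(K+\gamma^2B).\tag{5}$$

*Step 3: choosing the discount.* Take $K=\sqrt2\,(\tilde B/(b\Lambda))^{1/3}$, which tends to infinity. Then $\gamma\tilde B=H/2$ and $K\Lambda=\sqrt2H/b$, and the error term in (5) is $o(H)$. By (1),
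$$\log\min(x/K,AK)=\Lambda+O(\log\Lambda),\qquad \log(x/K)\le2\Lambda+O(\log\Lambda).$$
Hence
$$\int_0^xm\le\varepsilon K\log(x/K)+c_1K\big(1+\log\min(x/K,AK)\big)\le(c_1+2\varepsilon+o(1))K\Lambda.$$
Since $(1+\mu/\mu^*)c_1=b/\sqrt2$, the right side of (5) is at most $-\lambda^*x+(\frac32+O(\varepsilon)+o(1))H$. Letting $\varepsilon\to0$ finishes the proof. ∎

### 4.3. Proofs of auxiliary lemmas

**Proof of Lemma 1.** Label the root by the empty word, and the $k$-th child of the node labeled $v$ by $vk$. We may generate the process from independent increments $\xi_v$ attached in advance to all words.

Fix a nonempty word $c$, and condition on all $\xi_v$ for which $c$ is not a prefix of $v$. This determines whether $c$ is created, its weight $w_c$, and the path to its parent. It also determines all positions outside the subtree of $c$.

Suppose that $c$ is created and $w_c>0$. If $X_c=y>0$, the later steps inside the subtree, and their weights, are functions of the earlier bits inside the subtree. These functions do not depend on $y$. After dividing the weights by $w_c$ and padding with steps of weight zero, they form a weighted strategy started at $y$. For every $y$ we also have $w_c\le S_c\le K^2w_c$.

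So the conditional mean of $S_c$, given in addition $X_c=y$, is $w_cg(y)$ for some $g\in\mathcal G$. Integrating over $\xi_c$ shows that $c$ contributes at most $\alpha\,\mathbb Ew_c$, where $w_c=0$ if $c$ is not created. Only finitely many words can occur, and their weights sum to at most $1/\gamma$. □

Lemma 2 rests on two further lemmas. Let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$.

**Lemma 3.** *Fix $z>0$ and a weighted strategy with effort $g$. Let $d_j=d(\mathbf X_j)$, where $d$ is bounded and Lipschitz at each path length, $d(z)=1$, and $d$ vanishes when its last coordinate is $0$. Write $\partial_j$ for the derivative in the position of node $j$, and put*
$$\Delta_j=\partial_jd_j+(d_j-d_{\pi(j)})\rho(\xi_j),\qquad M_j=\Delta_1+\dots+\Delta_j.$$
*Then $M$ is a martingale and $g'(z)=\mathbb E_z\sum_jw_jM_j$.*

*Proof.* The conditional mean of $\Delta_j$ is the integral over $\xi_j$ of the derivative of $(d_j-d_{\pi(j)})p(\xi_j)$, so it is zero.

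A pattern of $N$ bits determines the tree, the weights and an orthant $O\subset\mathbb R^N$. Its probability is $\int_Of$, where $f=\prod_jp(y_j-y_{\pi(j)})$ and $y_0=z$. By (D), $f\in W^{1,1}(\mathbb R^N)$. Changing $z$ translates $f$, so this probability is $C^1$ in $z$, with derivative $\int_O\partial_0f$.

Since $d_j$ vanishes on $\{y_j=0\}$, we have $\int_O\partial_j(d_jf)=0$ for $j\ge1$. The product rule gives
$$\partial_0f+\sum_{j\ge1}\partial_j(d_jf)=fM_N.$$
Summing over patterns yields $g'(z)=\mathbb E_z[M_N\sum_jw_j]$. In the $j$-th term, $M_N$ may be replaced by $M_j$. □

**Lemma 4.** *Let $M$ be a square-integrable martingale with $M_0=0$, increments $\Delta_j$ and conditional variances $v_j$. Let $w_j$ be predictable, with $w_0=1$ and $0\le w_j\le sw_{j-1}$. Put $g=\mathbb E\sum_{j\le N}w_j$.*

*(a) We have $|\mathbb E\sum w_jM_j|\le K\big(g\,\mathbb E\sum w_jv_j\big)^{1/2}$.*

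*(b) If $v_j\le v$ and $|\Delta_j|\le D\sqrt v$, then $|\mathbb E\sum w_jM_j|\le e^{D\sqrt{2\gamma}}K\sqrt{v/2}\;g$.*

*Proof.* Set $w_{N+1}=0$. For $\Psi\ge0$ with $\Psi(0)=0$, summation by parts gives
$$\gamma\sum w_j\Psi(M_j)\le\sum(w_j-w_{j+1})\Psi(M_j)=\sum_{j\ge1}w_j\big(\Psi(M_j)-\Psi(M_{j-1})\big).\tag{6}$$
Taking $\Psi(t)=t^2$ and applying Cauchy–Schwarz proves (a).

For (b), put $a=e^{D\sqrt{2\gamma}}\sqrt{v/(2\gamma)}$ and $\Psi(t)=t^+-a+ae^{-t^+/a}$. This function is nonnegative and $C^1$, with $\Psi''(t)\le a^{-1}e^{-t^+/a}$ for $t\neq0$. Over one increment of $M$, the quantity $e^{-t^+/a}$ changes by a factor of at most $e^{D\sqrt{2\gamma}}$. By Taylor's formula, the mean of the right side of (6) is at most
$$\frac v{2a}e^{2D\sqrt{2\gamma}}\;\mathbb E\sum w_je^{-M_j^+/a}=\gamma a\;\mathbb E\sum w_je^{-M_j^+/a}.$$
Thus $\mathbb E\sum w_j(M_j^+-a)\le0$. The same argument applies to $-M$. □

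**Proof of Lemma 2.** Let $\omega(t)=\min(t^+,1)$.

*Step 1: a rough bound.* Apply Lemma 3 with $d_j=\omega(X_j/z)$. Then $|\Delta_j|\le(1+|\xi_j\rho(\xi_j)|)/z$, and Lemma 4(a) gives $|(\log g)'(z)|\le C_0K/z$ for all $z>0$. Consequently, for $y\ge K$ and $g\in\mathcal G$,
$$\Big|\log\frac{g(y+t)}{g(y)}\Big|\le\frac{2C_0K|t|}{y}\ \text{ if }|t|\le\frac y2,\qquad \frac{g(y+t)}{g(y)}\le4t^2\ \text{ otherwise.}\tag{7}$$

From now on fix $\eta\in(0,1/10)$. Constants may depend on $\eta$. Limits are taken as $K\to\infty$ and $z/K\to\infty$, uniformly over strategies.

*Step 2: a better perturbation.* Choose a continuous, compactly supported function $\chi$ such that
$$(t+\mu)\chi(t)\ge0,\qquad \mathbb E\chi(\xi)=0,\qquad \mathbb E[\xi\chi(\xi)]=1,\qquad \mathbb E\chi(\xi)^2\le(1+\eta)^2/\sigma^2.$$
To obtain it, cut off $(t+\mu)/\sigma^2$ far from the origin and multiply its positive and negative parts by suitable constants close to $1$. The function $q(t)=p(t)^{-1}\int_t^\infty\chi p$ is nonnegative, $C^1$ and compactly supported. It satisfies
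$$\mathbb Eq(\xi)=1,\qquad q'+q\rho=-\chi.$$

Let $\theta$ be smooth and nonincreasing, equal to $1$ on $[0,\eta]$ and to $0$ on $[1-3\eta,\infty)$, with $|\theta'|\le1/(1-5\eta)$. Apply Lemma 3 with
$$a_0=0,\qquad a_j=a_{\pi(j)}+\frac\mu z\,q(\xi_j),\qquad \omega_j=\omega\Big(\frac{X_j}{\eta z}\Big),\qquad d_j=\theta(a_j)\,\omega_j.$$
Writing $i=\pi(j)$ and $\rho_j=\rho(\xi_j)$, we get
$$\Delta_j=\omega_j\Big[\frac\mu z\theta'(a_j)q'(\xi_j)+(\theta(a_j)-\theta(a_i))\rho_j\Big]+\theta(a_j)\,\partial_j\omega_j+\theta(a_i)(\omega_j-\omega_i)\rho_j.$$
Split this into the martingale differences
$$\Delta_j^{(1)}=-\frac\mu z\theta'(a_i)\chi(\xi_j),\qquad \Delta_j^{(2)}=\Delta_j-\Delta_j^{(1)}.$$
The formula for $\Delta_j$ shows three things:

- In all cases, $|\Delta^{(2)}_j|\le C(1+|\rho_j|+|\xi_j\rho_j|)/z$.
- If $a_i\ge1-3\eta$, then $\Delta_j^{(2)}=0$.
- If $X_i>2\eta z$ and $\xi_j>-\eta z$, then $|\Delta^{(2)}_j|\le C(1+|\rho_j|)/z^2$.

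Call node $i$ *early* if $X_i\le2\eta z$ and $a_i<1-3\eta$. By (D),
$$\mathbb E\big[(\Delta_j^{(2)})^2\mid\mathcal F_{j-1}\big]\le z^{-2}\big(C\,\mathbf 1\{\pi(j)\text{ is early}\}+o(1)\big).\tag{8}$$

*Step 3: little effort is spent on early nodes.* The variable $\zeta(\xi)=\xi+(1+\eta)\mu q(\xi)$ has mean $\eta\mu>0$. Choose $\vartheta>0$ with $\mathbb Ee^{-\vartheta\zeta(\xi)}<1$ and $\mathbb Ee^{2\vartheta|\xi|}<\infty$. By (7) and dominated convergence,
$$\mathbb E\Big[(e^{-\vartheta\zeta(\xi)}-1)\frac{\tilde g(y+\xi)}{\tilde g(y)}\Big]\longrightarrow\mathbb Ee^{-\vartheta\zeta(\xi)}-1<0,$$
uniformly in $y>2\eta z$ and $\tilde g\in\mathcal G$.

Let $\Phi_j=\exp(-\vartheta\sum\zeta)$, where the sum runs over the increments of the path $\mathbf X_j$ stopped on its first entrance to $(-\infty,2\eta z]$. Lemma 1 applies to $F(\mathbf X_j)=\Phi_j-\Phi_{\pi(j)}$ with $\alpha=0$. Telescoping along paths gives
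$$\mathbb E_z\sum_jw_j(\Phi_j-1)=\mathbb E_z\sum_{j\ge1}(\Phi_j-\Phi_{\pi(j)})S_j\le0.$$

Suppose that $\pi(j)$ is early. Since $a$ is nondecreasing along paths, the stopped sum is at most
$$(2\eta-1)z+(1+\eta)(1-3\eta)z=-3\eta^2z.$$
Therefore
$$\mathbb E_z\sum_{j\ge1}w_j\mathbf 1\{\pi(j)\text{ is early}\}\le e^{-3\vartheta\eta^2z}g(z).\tag{9}$$

*Step 4: conclusion.* By (8), (9) and Lemma 4(a), the contribution of $\Delta^{(2)}$ to $g'(z)/g(z)$ is $o(K/z)$. By Lemma 4(b), the contribution of $\Delta^{(1)}$ is at most
$$(1+o(1))\frac{1+\eta}{1-5\eta}\,\frac{c_1K}z$$
in absolute value. Taking $\eta$ small proves the first bound.

For the second, note that $\theta'=0$ on $[0,\eta]$ and $q$ is bounded. Hence $\Delta_j^{(1)}=0$ for $j\le n:=\lfloor cz\rfloor$, with some $c>0$. Also $\sum_{j>n}w_j\le s^n\sum_jw_j$. Lemma 4(a) then bounds the contribution of $\Delta^{(1)}$ by $Cs^{n/2}K/z$. This is $o(K/z)$ when $z/K^2\to\infty$. □

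## 5. Proof of Theorem 1: the lower bound

This section uses only (C). We first solve a Gaussian search problem on words. We then reproduce it with absorption times, once on each of many successive ranges of heights.

### 5.1. Preliminaries

Let $\mathbb Q$ be the law under which the increments are tilted by $e^{\lambda^*\xi}$. They then have mean $\mu^*$ and variance $\sigma_*^2>0$.

We use the inequality of Lorden (1970): for a walk with positive mean and finite variance, the mean overshoot is bounded uniformly in the level. Applied under $\mathbb Q$, together with the law of large numbers, it shows that for each $c>0$ there is $c'>0$ with
$$\mathbb P_z\Big(\max_{n\le(1+c)x/\mu^*}Z_n\ge x\Big)\ge c'e^{-\lambda^*(x-z)}\qquad(0\le z<x,\ x\text{ large}).\tag{10}$$

Put $c_0=\frac12\mathbb P(0\le\sigma_*\mathcal N\le2)$, with $\mathcal N$ standard normal. Fix $\eta\in(0,1/10)$.

**The search rule.** Let $\delta>0$ and $L\in\mathbb N$. A word $v$ of length at most $L$ over the alphabet $\{1,2,\dots\}$ is hidden. In round $j$ we propose a word $U_j$ of length $L$ and observe
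$$Y_j=\delta\,|U_j\wedge v|+\mathcal N_j.$$
Here $|u\wedge v|$ is the length of the longest common prefix, and the $\mathcal N_j$ are independent standard normals. Write $\mathbf P_v$ for this law.

Start with $U_1=(1,\dots,1)$. The *score* of a prefix of length $k\ge1$ is the sum of $Y_i-\delta k$ over all rounds so far in which it was a prefix of $U_i$. If all prefixes of $U_j$ have positive score after round $j$, set $U_{j+1}=U_j$. Otherwise take the shortest prefix with nonpositive score, increase its last letter by one, and reset all later letters to $1$. A discarded prefix never returns.

For one level, this resembles the rule of Chandrasekaran and Karp (2014) for finding a biased coin. Here the same observations test all levels at once. Define
$$G_j=\sum_{|v|=L}\mathbf P_v(U_j=v).$$
This sum has finitely many nonzero terms.

**Lemma 5.** *There are positive integers $1/\delta$, $L$ and $t$ such that*
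$$\log(c_0G_{t+1})\ge\tfrac32(1-\eta)(L^2\delta^2t)^{1/3}.$$

**A stage.** Fix these $\delta,L,t$. Given a measurement cost $V$ and a nominal height $y$, put
$$r=\frac{\sigma y}{\mu\sqrt V},\qquad \ell=\Big\lceil\frac{\delta r}{\mu+\mu^*}\Big\rceil,\qquad n=n(y)=L\ell,\qquad R=\Big\lfloor\frac{\mu V}y\Big\rfloor,$$
$$\bar y=y+\mu^*n,\qquad J(y)=\big[y-\sqrt{n(y)},\,y+\sqrt{n(y)}\big].$$

A stage starts from a stored state, which corresponds to the empty word. Each nonempty word of length at most $L$ stands for a fresh segment of $\ell$ steps, attached to the endpoint of its parent word. Segments are simulated when first needed.

In round $j\le t$, launch $R$ runs in succession from the endpoint of $U_j$, each until it enters $\mathcal A$. Interrupt the round if it uses $\lfloor(1+\eta/2)V\rfloor$ steps on these runs. Let $\Sigma_j$ be their total length, and give the search rule the observation
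$$Y_j=\frac{\mu\Sigma_j/R-y+\mu n}{r}.$$
The output $X'$ of the stage is the endpoint of $U_{t+1}$. This procedure is blind.

**Lemma 6.** *For all large $A$, the following holds whenever $A\sqrt V\le y\le V/A$. The stage uses at most $(1+\eta)tV$ steps, and*
$$\log(\bar y/y)\le\frac{(1+\eta)L\delta}{b\sqrt V}.$$
*Moreover, for every starting position $z\in J(y)$,*
$$\mathbb E_z\big[e^{\lambda^*(X'-z)};\,X'\in J(\bar y)\big]\ge c_0G_{t+1}.$$

### 5.2. Proof of the lower bound

Fix a large integer $A$ and set
$$\sqrt V=\Big(\frac{L\delta\tilde B}{bt\Lambda}\Big)^{1/3},\qquad \nu=\Big\lfloor(1-2\eta)\frac{b\Lambda\sqrt V}{L\delta}\Big\rfloor,\qquad y_1=A\sqrt V,\qquad y_{i+1}=\bar y_i.$$
We have $\log(\min(x,V)/\sqrt V)=\Lambda+O(\log\Lambda)$. By induction, Lemma 6 applies to $y_1,\dots,y_\nu$ for large $x$, and
$$y_{\nu+1}\le y_1e^{(1-\eta)\Lambda}=o(\min(x,V)).$$

The number $n(y_1)$ does not depend on $x$ and tends to infinity with $A$. So, by Lorden's inequality, the $\mathbb Q$-walk visits $J(y_1)$ by time $2y_1/\mu^*$ with probability at least $1/2$, when $A$ and $x$ are large. Hence some deterministic $n_0\le2y_1/\mu^*$ satisfies
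$$\mathbb E\big[e^{\lambda^*Z_{n_0}};\,Z_{n_0}\in J(y_1)\big]=\mathbb Q(Z_{n_0}\in J(y_1))\ge c/y_1.$$

The strategy has three parts:

1. Run the walk for $n_0$ steps.
2. Perform the stages with nominal heights $y_1,\dots,y_\nu$, each from the preceding output.
3. Spend the remaining budget on a single run from the last output.

The stages cost at most $(1+\eta)tV\nu\le(1-\eta)\tilde B$, and $n_0=o(\tilde B)$. At least $x/\mu^*+\eta\tilde B/2$ steps remain for the last run, so (10) applies. By the Markov property and Lemma 6,
$$\mathbb P(\tau(x)\le B)\ge\frac{cc'}{y_1}\,(c_0G_{t+1})^\nu e^{-\lambda^*x}.$$
Lemma 5 and the definition of $\nu$ give
$$\nu\log(c_0G_{t+1})\ge\big(\tfrac32(1-\eta)(1-2\eta)+o(1)\big)H.$$
Since $\log y_1=o(H)$ and $\eta$ is arbitrary, this is the required bound.

It remains to remove the dependence on the law. In the definition of the strategy, replace $\mu,\mu^*,\sigma$ by multiples of $1/\lceil x\rceil$ within $1/x$ of their values. Since $y\le x$ in every stage, this changes the numerator of $Y_j$ by $O(1)=o(r)$ and the center $\bar y$ by $o(\sqrt n)$, for given $n$ and $R$. It changes $\tilde B$ by $O(1)$, and $r$ and $b$ by factors $1+o(1)$. The proof of Lemma 6 and the computation above are unaffected.

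Given $x$ and $B$, the strategy is now specified by nine positive integers: $1/\eta$ (which we take to be an integer), $1/\delta$, $L$, $t$, $A$, $n_0$, and three numerators. For fixed $\eta$, each is $O(x)$. Draw them independently with probabilities proportional to $i^{-2}$, and use the resulting strategy, or a single run if it is undefined. The right values occur with probability at least $cx^{-18}=e^{-o(H)}$. This mixture depends only on $x$ and $B$, and it attains the bound for every law and every $\eta$. ∎

### 5.3. Proofs of auxiliary lemmas

**Proof of Lemma 5.** We first show that a prefix is discarded exactly when its own score first becomes nonpositive. Suppose that a shorter prefix has nonpositive score after some round. Its score was nonnegative just before the longer prefix was first proposed, so its increments since then have nonpositive sum. The increments of the longer prefix are smaller, so the score of the longer prefix is nonpositive too.

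Let $s=e^{-\gamma}$ with $\gamma>0$, and define
$$\Gamma_k=\sum_{|v|=k}\ \sum_{j\ge1}(1-s)s^{j-1}\,\mathbf P_v(v\text{ is a prefix of }U_j).$$
Then $\Gamma_0=1$. Let $v$ have length $k\ge1$ and parent $v^-$. The laws $\mathbf P_v$ and $\mathbf P_{v^-}$ agree until $v$ is first proposed. From then on, $v$ is kept for $W$ rounds, where $W$ is the first time a Gaussian random walk with unit variance is nonpositive. This walk has drift $0$ under $\mathbf P_v$ and drift $-\delta$ under $\mathbf P_{v^-}$.

Replacing $\mathbf P_{v^-}$ by $\mathbf P_v$ therefore multiplies the inner sum by
$$\varrho=\frac{1-\mathbb E_0s^W}{1-\mathbb E_{-\delta}s^W},$$
where the subscript denotes the drift. Summing over the children of each $v^-$ gives $\Gamma_k=\varrho\,\Gamma_{k-1}$. Hence
$$\sum_{t\ge0}(1-s)s^tG_{t+1}=\varrho^L.\tag{11}$$

For a random walk $(S_n)$ with continuous increments, the Sparre Andersen identity (Feller 1971, Section XII.7) states that
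$$1-\mathbb Es^W=\exp\Big(-\sum_{n\ge1}\frac{s^n}n\,\mathbb P(S_n\le0)\Big).$$
It follows that
$$\frac{\log\varrho}\delta=\sum_{n\ge1}\frac{s^n}{n\delta}\,\mathbb P(0<\mathcal N\le\delta\sqrt n)\ \xrightarrow[\delta\to0]{}\ \sum_{n\ge1}\frac{s^n}{\sqrt{2\pi n}}.$$
The last sum is asymptotic to $(2\gamma)^{-1/2}$ as $\gamma\to0$. Choose $\gamma$ small, then $\delta$ small, then $L$ large, so that
$$\log(c_0\eta\varrho^L)\ge(1-\eta)L\delta/\sqrt{2\gamma}.$$

Compare (11) with $\sum_{t\ge0}(1-s^\eta)s^{\eta t}=1$, and use $1-s^\eta\ge\eta(1-s)$. Some $t\ge0$ must satisfy $G_{t+1}\ge\eta\varrho^Le^{(1-\eta)\gamma t}$. For this $t$, the inequality of arithmetic and geometric means gives
$$\log(c_0G_{t+1})\ge(1-\eta)\Big(\frac{L\delta}{\sqrt{2\gamma}}+\gamma t\Big)\ge\tfrac32(1-\eta)(L^2\delta^2t)^{1/3}.$$
Finally $t\ge1$, because the middle expression is positive and $c_0G_1=c_0<1$. □

**Proof of Lemma 6.** It suffices to consider sequences with $y/\sqrt V\to\infty$ and $V/y\to\infty$. Along them,
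$$r\to\infty,\qquad n\asymp r=o(y),\qquad (\mu+\mu^*)\ell\sim\delta r,\qquad Rr\sim\sigma\sqrt V,\qquad R=o(\sqrt V).$$
The segments cost at most $(t+1)n=o(V)$ steps, and $\mu^*n/y\sim L\delta/(b\sqrt V)$. This proves the first two assertions.

Consider $R$ uninterrupted runs from a height $z'\sim y$, of total length $\Sigma$. Concatenating their increments gives
$$\mu\Sigma-Rz'=\sum_{i\le\Sigma}(\xi_i+\mu)+(\text{sum of the $R$ undershoots below }0).\tag{12}$$
By Lorden's inequality the last term has mean $O(R)=o(\sqrt V)$. Wald's identities give $\mathbb E\Sigma\sim V$ and show that the first term on the right has variance $\sigma^2\mathbb E\Sigma$. Hence $\Sigma/V\to1$ in probability, and interruptions have vanishing probability.

The central limit theorem remains valid at a random index whose ratio to $V$ tends to $1$ in probability (Anscombe 1952). So (12) yields
$$\frac{\mu\Sigma/R-z'}r\Longrightarrow\mathcal N(0,1).\tag{13}$$

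Only finitely many words can be proposed in $t+1$ rounds. Sample their segments in advance, together with an independent batch of runs for each round and each such word. Write $X_u$ for the endpoint of the word $u$. Let $\mathbb Q_v$ tilt only the $n$ increments on the path to $v$. Then
$$\mathbb E_z\big[e^{\lambda^*(X'-z)};X'\in J(\bar y)\big]=\sum_{|v|=L}\mathbb Q_v\big(U_{t+1}=v,\ X_v\in J(\bar y)\big).\tag{14}$$

Under $\mathbb Q_v$, a word $u$ of length $L$ with $k=|u\wedge v|$ has endpoint
$$X_u=z+k\ell\mu^*-(L-k)\ell\mu+O_P(\sqrt n)=y-\mu n+(\delta k+o_P(1))\,r.$$
Given the segments, the observations produced by the batches are independent. By (13), their conditional laws converge in probability to $\mathcal N(\delta|u\wedge v|,1)$. The search rule makes finitely many linear comparisons, and ties have probability zero in the limit. Therefore
$$\mathbb Q_v(U_{t+1}=v\mid\text{segments})\to\mathbf P_v(U_{t+1}=v)\quad\text{in probability}.$$

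Also $|z-y|\le\sqrt n$ and $n(\bar y)\ge n$. The central limit theorem gives
$$\liminf\mathbb Q_v(X_v\in J(\bar y))\ge\inf_{|a|\le1}\mathbb P(|a+\sigma_*\mathcal N|\le1)=2c_0.$$
The limit inferior of (14) is thus at least $2c_0G_{t+1}$. □

## 6. Proof of Theorems 2 and 3

The strategy evaluates states by simulated continuations, as in rollout methods (Tesauro and Galperin 1996). Its one parameter is removed by the time sharing of Levin (1973).

**Proof of Theorem 2.** For $k\ge1$, define a strategy $\mathcal S_k$ that keeps a current state, initially $Y_0=o$. Round $n\ge1$ proceeds as follows.

1. Simulate $k$ consecutive steps from $Y_{n-1}$. The *candidates* are $Y_{n-1}$ and the new states outside $\mathcal A$.
2. From each candidate, launch $k^2n$ independent runs until they enter $\mathcal A$.
3. Let $Y_n$ be a candidate with the largest average run length.

Fix $k\ge k_0$ with $\sqrt{2C_1/k}\le\varepsilon_0/4$. Let $\nu$ be the first round that has a candidate with $h\ge x$. For $n<\nu$, let $e_n$ be the largest absolute error of the averages as estimates of $h$. If $x\le n<\nu$, then by (2) the mean of $e_n$, given the past and the candidates, is at most
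$$\Big(\frac{(k+1)C_1x}{k^2n}\Big)^{1/2}\le\frac{\varepsilon_0}4.$$

Put $D_n=\min\{h(Y_n)-h(Y_{n-1}),1\}$ for $n<\nu$, and $D_\nu=1$. Let $E_n$ be the event that some candidate in round $n$ has $h\ge h(Y_{n-1})+1$. For $n\le\nu$,
$$D_n\ge\mathbf 1_{E_n}-2e_n\mathbf 1\{n<\nu\}.$$
So for $x\le n\le\nu$, the mean of $D_n$ given the earlier rounds is at least $\varepsilon_0/2$.

Any sum of consecutive $D_n$ with indices at most $\nu$ is at most $x+1$. By optional stopping, from any round $n\ge x$ the conditional expected number of remaining rounds is at most $2(x+1)/\varepsilon_0$. Repeated use of Markov's inequality shows that $\nu/x$ has a uniform geometric tail. Hence $\mathbb E\nu^2=O(x^2)$.

Given its candidates, a round $n<\nu$ has mean cost at most $k+(k+1)k^2nx$. Round $\nu$ produces the target within $k$ steps. The expected time is therefore at most
$$C\sum_nnx\,\mathbb P(\nu\ge n)=O(x^3).$$

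Finally, run all the $\mathcal S_k$ together, giving step $2^{k-1}(2i-1)$ to the $i$-th step of $\mathcal S_k$. This strategy is blind and has no parameters. It slows $\mathcal S_k$ by a factor of at most $2^k$. ∎

**Proof of Theorem 3.** For the walk started at $y>0$ we have
$$\mu T=y+\sum_{i\le T}(\xi_i+\mu)-Z_T.$$
Wald's identity and Lorden's inequality give $y^+/\mu\le h(y)\le y^+/\mu+C$. Since $\mathbb P(\xi>0)>0$, the second condition in (2) follows.

Next, $\mathbb E_yZ_T^2\le\mathbb E_y\sum_{i\le T}\xi_i^2=h(y)\mathbb E\xi^2$. Wald's second identity then gives
$$\mu^2\operatorname{Var}_yT\le2(\sigma^2+\mathbb E\xi^2)h(y),$$
which is the first condition. Applying Theorem 2 at level $x/\mu+C+1$ yields $\mathbb E\tau(x)=O(x^3)$.

Suppose now that the first assertion of the theorem fails. Then there are $x_i\uparrow\infty$ and integers $B_i=o(x_i^3)$ with $P^*(x_i,B_i)>e^{-\lambda^*x_i/2}$. By monotonicity we may assume $B_i\ge x_i^2$, so Theorem 1 applies along this sequence. But
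$$H=O\big(B_i^{1/3}\log^{2/3}(x_i^3/B_i)\big)=o(x_i),$$
which is a contradiction. The first assertion holds, and it implies $\mathbb E\tau(x)\ge cx^3/2$ for every blind strategy and all large $x$. ∎

## 7. Conclusion

The absorption signal alone reduces the cost of reaching a distant level from exponential to cubic, and no use of that signal achieves a smaller order. Below the cubic scale the optimal gain is subexponential, and Theorem 1 gives its exact logarithmic asymptotics. Both of our strategies use the duration of a failed run to judge the state from which it started. The standard Fleming–Viot and occupation-measure restarts make no such comparison.

Two questions remain open. The impossibility results use the density assumption (D), so for lattice walks we have proved only that the stated performance is achievable. We have also not determined whether the optimal expected time divided by $x^3$ converges.
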